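# A Four-Thirds Law for Equilibrium Selection in One-Dimensional Games with Strong Cyclic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the log-linear dynamics, at noise level $T$, of players on a ring who play a three-strategy game with their two neighbors. The three homogeneous configurations are strict Nash configurations and invade one another cyclically, so the game has no potential. Let $m\le M<b$ be the costs of the mistakes that start the three invasions. Assume that every mistake made between two different neighbors costs more than $\min\{2m/3,\ 3M/4-m/3\}$. If $M<4m/3$, we prove that the stochastically stable strategy is also selected at low noise in the thermodynamic limit. If $M>4m/3$, that limit selects the strategy whose invader is itself the cheapest to invade. The two selections differ on an open set of games. On this set, the crossover between them occurs at $e^{(2m/3+o(1))/T}$ players.

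**Keywords:** spatial games, nonpotential games, stochastic stability, ensemble stability, cyclic dominance.

## 1. Introduction

In a spatial game, players occupy the sites of a lattice and collect payoffs from games with their neighbors. Several strategies may each be able to serve as a convention. One then asks which of them prevails when players revise their choices myopically and sometimes err [1, 2].

The question can be posed in two ways. If the noise tends to zero with the number of players fixed, one obtains the *stochastic stability* of Foster and Young [3]. If the number of players tends to infinity first, one obtains the *ensemble stability* of Miękisz [4].

For potential games the stationary states are Gibbs distributions, and [4] compares the two notions using the low-temperature theory of Bricmont and Slawny [5]. Without a potential, stochastic stability can still be computed from spanning trees [6, 7], but this computation is not uniform in the number of players. Miękisz illustrated the tree method on a three-strategy game on a ring with cyclic risk dominance [4, Example 6], and asked how the two notions compare in nonpotential games. For another game, which has a payoff tie, he conjectured from simulations that they differ [8].

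We answer the question for an open class of cyclic three-strategy games on a ring that contains his Example 6. In these games each convention has an *exit cost*, the payoff lost by the first player who adopts the strategy that invades it. We assume that the largest exit cost is attained only once, and that mistakes between two different neighbors are not too cheap (condition (4.1) below). The stochastically stable convention is then the one with the largest exit cost, on every sufficiently long ring. The thermodynamic limit depends on the ratio of the *other two* exit costs.

- If this ratio is below $4/3$, the stochastically stable convention is ensemble stable.
- If it is above $4/3$, the ensemble stable convention is the one whose invader has the smallest exit cost.

When the two notions disagree, we also find the exponential order of the population size at which one prediction gives way to the other.

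Cyclic competition on a line has been studied extensively without noise [9, 10, 11, 12]. Our description of configurations by moving domain walls is standard in that literature. The closest work with noise is that of Winkler, Reichenbach and Frey [13], who analyzed a three-species model with species-independent mutation rates by kinetic arguments and simulations. It is also known from other models that a species can benefit indirectly from changes elsewhere in a cycle [14, 15]. We know of no earlier result that yields the threshold $4/3$.

Section 2 introduces cyclic games, and Section 3 treats their stochastic stability. Section 4 states the results on ensemble stability and explains the mechanism. Section 5 concerns the critical number of players, and Section 6 is a discussion. The proofs for Sections 4 and 5 are in the appendices.

## 2. Cyclic Games with Local Interactions

Players occupy the ring $\mathbf Z/N\mathbf Z$, $N\ge3$, and use strategies $A,B,C$. A player using $Y$ receives $U(Y,Y')$ from each nearest neighbor using $Y'$. We write $X_x$ for the strategy at site $x$, and $X^Y$ for the configuration in which everybody plays $Y$.

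The *cost* of choosing $Y$ between neighbors $Y',Y''$ is
$$k(Y|Y',Y'')=\max_V\,[U(V,Y')+U(V,Y'')]-U(Y,Y')-U(Y,Y'').$$
A choice of zero cost is a *best response*, and any other choice is a *mistake*. Put $A^+=B$, $B^+=C$, $C^+=A$, and define $Y^-$ by $(Y^-)^+=Y$.

**Definition 1.** The game is *cyclic* if, for every $Y$, the unique best response to $(Y,Y)$ is $Y$ and the unique best response to $(Y,Y^+)$ is $Y^+$.

Thus each $X^Y$ is a strict Nash configuration, and $Y^+$ invades $Y$ wherever they meet. In particular $Y^+$ risk dominates $Y$. Risk dominance is acyclic in potential games, so a cyclic game has no potential.

The *exit cost* of $Y$ is
$$e_Y=k(Y^+|Y,Y)=2\,[U(Y,Y)-U(Y^+,Y)].$$
We write $a,b,c$ for $e_A,e_B,e_C$. We assume throughout that the largest exit cost is attained once, and name the strategies so that $b>\max\{a,c\}$. Put
$$m=\min\{a,c\},\qquad M=\max\{a,c\}.$$
The *margin* $\kappa$ is the smallest cost of a mistake made between two different neighbors. The definitions give
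$$k(Y|Y^+,Y^+)=e_Y+2k(Y|Y,Y^+)\ \ge\ e_Y+2\kappa, \tag{2.1}$$
$$k(Y^-|Y,Y^+)=\tfrac12\,[k(Y^-|Y,Y)+e_{Y^+}-e_Y]\ \ge\ \kappa+\tfrac12\,(e_{Y^-}+e_{Y^+}-e_Y). \tag{2.2}$$

**Example 1** ([4, Example 6]). With rows and columns ordered $A,B,C$, let
$$U=\begin{pmatrix}3&0&2\\2&2&0\\0&0&3\end{pmatrix}.$$
This game is cyclic, with $a=c=2$, $b=4$ and $\kappa=1$.

**Example 2.** For $0\le s<1$, let
$$U=\begin{pmatrix}4&1&3-s\\3&4&0\\0&2&4\end{pmatrix}.$$
This game is cyclic, with $a=2$, $b=4$, $c=2+2s$ and $\kappa=2$.

## 3. Stochastic Stability

Put $q=e^{-1/T}$. Each player revises at the times of an independent Poisson clock of rate one. A player with neighbors $Y',Y''$ chooses $Y$ with probability proportional to $q^{k(Y|Y',Y'')}$. This is the log-linear rule. A choice of cost $k$ has probability between $q^k/3$ and $q^k$.

The process has a unique stationary state $\mu^T_N$. It is also the stationary state of the discrete-time chain in which one randomly chosen player revises at each step.

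**Definition 2** [3]. A configuration $X$ is *stochastically stable* if $\lim_{T\to0}\mu^T_N(X)>0$.

**Theorem 1.** *In a cyclic game with $b>\max\{a,c\}$, we have $\lim_{T\to0}\mu_N^T(X^B)=1$ for every $N\ge N_0:=\max\{3,\lceil b/\kappa\rceil\}$.*

**Proof.** Under best responses, a boundary between two strategies can be advanced until the interval in front of it disappears. Hence the recurrent classes of the noise-free dynamics are $X^A,X^B,X^C$.

Join each ordered pair of these configurations by an edge, weighted by the least total cost of a path between them. By the tree theorem [6], [7, Theorem 4], the zero-noise limit is supported by the roots of the cheapest spanning trees directed toward their root. The tree $X^C\to X^A\to X^B$ costs at most $a+c=m+M$.

Consider a path from $X^Y$ to another homogeneous configuration. Suppose first that $Y^+$ never appears. Then the number of bonds touching a $Y^-$ player rises from $0$ to $N$. By (2.1), each unit of increase costs at least $\kappa$, so the path costs at least $b$.

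Otherwise $Y^+$ first appears between $(Y,Y)$, $(Y^-,Y^-)$ or $(Y^-,Y)$. In the last two cases $Y^-$ has appeared earlier, at a cost of at least $e_{Y^-}$. By (2.1) and (2.2), every path therefore costs at least
$$\min\{\,b,\ e_Y,\ e_{Y^-}+e_{Y^+},\ (a+b+c)/2\,\}.$$
This minimum is $a$ for $Y=A$, is $c$ for $Y=C$, and exceeds $M$ for $Y=B$. So every tree not rooted at $X^B$ costs more than $m+M$. ∎

## 4. Ensemble Stability

**Definition 3** [4]. The configuration $X^Y$ is *low-noise ensemble stable* if
$$\lim_{T\to0}\ \limsup_{N\to\infty}\ \mu^T_N(X_0\ne Y)=0 .$$

Both theorems below concern cyclic games with $b>\max\{a,c\}$.

**Theorem 2.** *Suppose that $M<4m/3$ and $\kappa>3M/4-m/3$. Then $X^B$ is low-noise ensemble stable. More precisely, there is $\eta>0$ such that, for all small $T$,*
$$\limsup_{N\to\infty}\mu^T_N(X_0\neq B)\le e^{-\eta/T}.$$

**Theorem 3.** *Suppose that $M>4m/3$ and $\kappa>2m/3$. Let $W$ be the strategy with exit cost $m$. Then $X^{W^-}$ is low-noise ensemble stable. More precisely, for every $\epsilon>0$ there is $\eta>0$ such that, for all small $T$,*
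$$\mu^T_N(X_0\ne W^-)\le e^{-\eta/T}\qquad\text{for all } N\ge e^{(2m/3+\epsilon)/T}.$$

They are proved in Appendices A and B. Together they give the following criterion.

**Corollary.** *Suppose that a cyclic game has $b>\max\{a,c\}$, $M\ne4m/3$ and*
$$\kappa>\min\{2m/3,\ 3M/4-m/3\}. \tag{4.1}$$
*Then the low-noise ensemble stable configuration is $X^C$ if $c>4a/3$, and $X^B$ otherwise. The two notions of stability therefore disagree exactly when $c>4a/3$.*

In Example 1 we have $M=m$ and $\kappa=1>5/6$. So $X^B$ is ensemble stable in that game and in all nearby games. In Example 2, $X^B$ is stochastically stable for every $s$. The ensemble stable configuration is $X^B$ for $s<1/3$ and $X^C$ for $s>1/3$.

The exponent has a simple heuristic explanation. Take $a<c$ and a large population playing $C$. A mistake starts an interval of $A$, which expands at unit speed. Soon $B$ appears inside it and also expands at unit speed. The result is a growing droplet of $B$, shielded from $C$ by a thin band of $A$ on each side.

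The width of each band performs an almost symmetric random walk. A band of width $n$ can diffuse to zero in time $n^2$, and it is cut by a new $B$ in time $1/(nq^a)$. These times are equal at $n=w:=q^{-a/3}$, so the bands last for a time of order $w^2$. Once they are gone, $B$ touches $C$ and the droplet is consumed.

Each droplet thus covers a space-time area of order $w^4$. Droplets start at rate $q^c$ per site, so $C$ keeps the majority when $q^cw^4\ll1$, that is, when $c>4a/3$. On a small ring the droplet covers everything before its bands disappear, so the tree method does not detect this effect.

The main difficulty in the proofs is that a stationary state need not consist of isolated droplets. It could contain dense trains of $A$, $B$ and $C$ chasing one another, and such trains have to be ruled out.

## 5. The Critical Number of Players

When the two notions disagree, the lifetime of the bands also determines the population size that separates them.

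**Theorem 4.** *Consider a cyclic game with $b>c>4a/3$ and $\kappa>2a/3$. Fix $\epsilon>0$. As $T\to0$,*
$$\mu^T_N(X^B)\to1\quad\text{uniformly in }\ N_0\le N\le e^{(2a/3-\epsilon)/T},$$
$$\mu^T_N(X_0=C)\to1\quad\text{uniformly in }\ N\ge e^{(2a/3+\epsilon)/T}.$$

The second assertion is part of Theorem 3. The first is proved in Appendix C. In Example 2 with $s>1/3$, the prevailing convention changes from $B$ to $C$ at $e^{(4/3+o(1))/T}$ players.

## 6. Discussion

In the potential games of [4], the two notions of stability differ because of a tie between potentials, or at intermediate noise near such a tie. Here they differ at arbitrarily low noise on an open set of payoff matrices. The cause is kinetic: the long-run outcome depends on how long a moving interface survives.

We have not treated the boundary case $M=4m/3$, ties for the largest exit cost, higher dimensions, or margins violating (4.1). For very small margins, mistakes at the interfaces give the widths of the bands a drift, and we expect the threshold to change. Our results concern the frequencies of strategies. They do not assert uniqueness of the infinite-volume stationary state.

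## Appendix A. Proof of Theorem 2

In all appendices $T$ is small. We write $f\lesssim g$ if $f\le\text{const}\cdot g$, with a constant independent of $T$ and $N$. A probability is *negligible* if it is smaller than every power of $q$.

### A.1. Walls and scales

A *wall* is a bond whose sites play $Y$ and $Y^+$ for some $Y$. It *points* toward the site playing $Y$. A *domain* is a maximal interval of equal strategies, and a *singleton* is a domain of length one. A *band* is a domain whose two walls point the same way. Its *rear* wall is the one pointing into it.

An update that changes a strategy does one of the following.

- **Step:** a wall moves by one site.
- **Creation:** a singleton appears inside a domain.
- **Annihilation:** a singleton between equal neighbors disappears with its walls. If it takes the third strategy, we count an annihilation followed by a creation.
- **Collapse:** a band of length one disappears. Its walls are replaced by one wall pointing the opposite way.
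- **Splitting:** the reverse of a collapse.

We divide the twelve possible mistakes into four groups.

- **Seeds:** $B$ between two $A$'s, and $A$ between two $C$'s.
- **Slips:** $Y$ between $Y$ and $Y^+$.
- **Flickers:** $A$ between $B$ and $C$.
- **Accidents:** the remaining six.

Define
$$w=q^{-m/3},\qquad \ell=q^{-M/2-\eta},\qquad z=q^{-\eta}\ell^{1/2},\qquad \delta=\frac{q^\eta w}{z\ell}.$$
The hypotheses allow us to fix $\eta>0$ so small that
$$z\le q^\eta w,\qquad q^\kappa\le\delta,\qquad M+2\eta\le\min\{b,\ m+2\kappa\}.$$
Since $w^{3/2}\le\ell\le z^2$, it follows that
$$z\ell\le q^\eta w^3,\qquad w^{-3}\le\delta\le q^\eta w^{-1},\qquad \delta\ell^{-1/2}\le q^\eta w^{-2},\qquad \delta\ell^{1/2}\le q^\eta w^{-1/2}. \tag{A.1}$$
Every mistake has probability at most $\delta$, and a seed has probability at most $w^{-3}$. By (2.1) and (2.2), an accident has probability at most $\ell^{-2}$ between equal neighbors and at most $\delta w^{-3/2}$ between different neighbors.

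We work with the stationary process. *Densities* are expectations per site, and *rates* are expectations per site and per unit time. The labels introduced below depend only on the history since the last visit to $X^B$, so they are stationary too.

We omit errors that vanish as $N\to\infty$ at fixed $T$. In particular, we may assume that the pattern $ABC$ occurs somewhere. Indeed, in one unit of time each triple of sites can be forced into this pattern with probability bounded below, whatever the other sites do.

Let $p_Y$ be the density of $Y$, let $\rho_Y$ be the density of walls between $Y$ and $Y^+$, and let $\rho=\sum_Y\rho_Y$. Put
$$R=q^ap_A+q^cp_C,\qquad J=R+\delta\rho+\ell^{-2},\qquad \Delta=\ell^{-2}+q^\eta\,(R+\rho/w^2).$$
Mistakes have rate $\lesssim J$ and accidents have rate $\lesssim\Delta$. Also $\delta J\le J/w\lesssim\Delta$. We shall prove that
$$R+\rho/w^2\lesssim\Delta/T^2. \tag{A.2}$$
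Since $q^\eta/T^2\to0$, this gives $R\lesssim \ell^{-2}/T^2$. Hence $p_A+p_C\le q^{-M}R\lesssim q^{2\eta}/T^2$, which proves Theorem 2.

**Lemma 1.** *Creations, annihilations, collapses and splittings have rate $\lesssim J$. Domains of length at most two have density $\lesssim J$. For each $Y$, $\rho\lesssim\rho_Y+J$.*

**Proof.** Only mistakes increase the number of walls, and every annihilation or collapse by a best response decreases it. Stationarity gives the first claim.

A singleton is annihilated or collapses at rate at least $1/2$, so singletons have density $\lesssim J$. A singleton is affected only by updates at three sites, so singletons also arise at rate $\lesssim J$.

A domain of length two with an inward-pointing wall becomes a singleton at rate at least $1/2$. A domain of length two with both walls pointing outward leaves that state at rate at least $1/2$. It can enter that state only from a singleton, by a mistake, or by an event other than a step. This proves the second claim.

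Best-response steps increase the number of $Y$ players at rate $\rho_{Y^-}+O(J)$ and decrease it at rate $\rho_Y+O(J)$. All other changes have rate $O(J)$. Hence $|\rho_Y-\rho_{Y^-}|\lesssim J$. ∎

A best response at the site to which a wall points either advances the wall or destroys it. A wall moves backward only by slips. We have $\delta\ell\le\ell^{1/2}$ and $z^2/\ell=q^{-2\eta}$. Poisson tail bounds therefore show that, except with negligible probability, a wall is *straight*: during any period of length at most $\ell$, it stays within $z$ of motion at unit speed. Exceptions are absorbed in the term $\ell^{-2}$ of $\Delta$.

### A.2. Transient bands and fresh walls

An $A$-band made by a flicker is *transient* until it collapses or *escapes*. It escapes when it reaches age $\ell$, when a creation occurs inside it, or when one of its walls is destroyed other than by its own collapse.

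The length of a transient band can be coupled with a walk started at one, with jump rates $1+O(\delta)$ in both directions. So the duration $\tau$ of its transient period satisfies
$$\Pr(\tau\ge t)\lesssim t^{-1/2}\quad(t\le\ell),\qquad \mathbb E\tau\lesssim\ell^{1/2}. \tag{A.3}$$
In particular, transient bands have density $\lesssim\delta\ell^{1/2}\rho$.

Next we label each wall *fresh* or *old*. Fresh walls come in pairs. A pair has an age and a *span*, which is the interval between its walls.

1. The two walls created by a seed form a fresh pair of age zero. All other new walls are old.
2. If walls of two different fresh pairs annihilate, the survivors form a fresh pair with the larger of the two ages.
3. If a fresh wall annihilates with an old wall, its partner becomes old.
4. A pair is *retired*, and both its walls become old, when it reaches age $\ell$. It is also retired just before one of its walls takes part in a collapse, and just before an accident in or next to its span. Any pair whose span contains it is retired with it.

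These rules preserve the following structure. The walls of a fresh pair point away from each other. A pair coming from $B$-seeds spans one $B$-domain. A pair coming from $A$-seeds spans an interval without $C$, and all walls inside that interval belong to fresh pairs of the first kind. Thus a site lies in at most two spans, and walls between $B$ and $C$ are always old.

**Lemma 2.** *Collapses involving a wall that was fresh until that moment have rate $\lesssim\Delta$. So do annihilations of a fresh wall with a wall of a transient band.*

**Proof.** If the front wall of a collapsing band is fresh, its rear wall lies inside a span and is fresh too. So we only need to count collapses with a fresh rear wall. By symmetry, we consider the right-pointing wall $f$ made by a seed at $(x_0,t_0)$. It is not fresh after time $t_0+\ell$.

Let $X$ be the process after the seed. Let $X'$ omit the seed and use the same clocks and random choices afterwards. Seeds have conditional intensity at most $w^{-3}$. Therefore seeds for which $X'$ has a given property occur at a rate at most $w^{-3}$ times the stationary probability of that property.

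Consider the tube
$$\{(x,t):\ 0\le t-t_0\le\ell,\quad |x-x_0-(t-t_0)|\le3z\}.$$
Call it *clear* if $X'$ has no wall in it at time $t_0$, and if neither a right-pointing wall of $X'$ nor a wall of a transient band of $X'$ ever lies in it.

During a period of length $\ell$, there are $\lesssim\rho+\ell J$ distinct walls per site. By straightness, each right-pointing wall meets, during that period, the tubes of a set of starting points of area $\lesssim z\ell$. For a transient band the corresponding area is $\lesssim\ell(\tau+z)$, which has mean $\lesssim z\ell$ by (A.3). So seeds whose tube is not clear have rate
$$\lesssim w^{-3}z\,(\rho+\ell J)\lesssim\Delta .$$

Suppose now that the tube is clear. While $f$ is fresh, write $(x,x+1)$ for its bond and $Y=X_{x+1}$. We claim that
$$X=X'\ \text{ to the right of } x,\qquad X'_x=X'_{x+1}=Y. \tag{A.4}$$
The chance that a discrepancy travels around the ring in time $\ell$ vanishes as $N\to\infty$, so "to the right" is meaningful. The claim holds at time $t_0$. Assume it holds up to the next update.

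First, $X'$ has no wall at $(x-1,x)$. Such a wall would have to point left. It was not in the tube at time $t_0$. It was not born in the interior of the tube, because every creation, collapse and splitting involves a right-pointing wall. By straightness, it did not come from the left side of the tube.

Nor did it cross $f$ from the right. By (A.4) it never shared a bond with $f$, and the two cannot exchange places, because $f$ steps forward only when there is no wall at $(x+1,x+2)$.

Hence $X'_{x-1}=X'_x=X'_{x+1}=Y$. An update at $x$ cannot change $X'$, since it would create a right-pointing wall. So (A.4) persists even if $f$ steps back.

For an update at $x+1$, there are three cases.

- The case $X_{x+2}=Y^-$ is impossible, since $X'$ would have a right-pointing wall in the tube.
- If $X_{x+2}=Y^+$, then $f$ is annihilated or is retired by an accident.
- If $X_{x+2}=Y$, then $X'$ does not change, and $f$ stays, steps forward or is retired.

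Updates elsewhere clearly preserve (A.4), so the claim follows.

By (A.4), $f$ is never the rear wall of a band of length one. A transient band that meets $f$ has spent its life to the right of $f$, apart from any portion before $t_0$. It would therefore also be a transient band of $X'$, which is excluded. ∎

**Proposition 1.** *The following events have total rate $\lesssim\Delta$: annihilations of two old walls, collapses of $B$-bands, collapses of $C$-bands, and collapses of nontransient $A$-bands.*

**Proof.** Follow the pair descending from a given seed. A best response just outside its span either lengthens the span or ends the pair. While the pair survives, only slips shorten its span. So, except with negligible probability, its span has length at least $\ell/2$ at all times between $\ell/2$ and $\ell$ after the seed at which it is still fresh.

A pair retired at age $\ell$ has therefore covered a space-time area of at least $\ell^2/4$. Distinct such pairs were distinct at all earlier times, and each site lies in at most two spans. So retirements by age have rate $\lesssim\ell^{-2}$. By Lemma 2, all retirements together have rate $\lesssim\Delta$.

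Give weight two to walls between $B$ and $C$, and weight one to all other walls. Consider the total weight of the old walls.

- Only retirements and accidents increase it, each by a bounded amount.
- Seeds, flickers, collapses of $A$-bands and annihilations involving a fresh wall leave it unchanged.
- Annihilations of two old walls, and collapses of $B$-bands and $C$-bands, decrease it by at least two.

By stationarity, the events in the last group have rate $\lesssim\Delta$.

A transient band escapes by age or by a seed with probability $\lesssim\ell^{-1/2}+w^{-3}z\ell^{1/2}\lesssim\ell^{-1/2}$. Such escapes have rate $\lesssim\delta\rho\ell^{-1/2}\lesssim\Delta$. Every other escape is caused by an accident, an event of Lemma 2, or an event in the last group above. So all escapes have rate $\lesssim\Delta$.

Finally, count the walls between $B$ and $C$. Apart from events of rate $\lesssim\Delta$, they are made by collapses of $A$-bands and removed by flickers that split them. These two rates therefore differ by $O(\Delta)$. Each such flicker is followed by the collapse of its own transient band unless that band escapes. Hence the remaining collapses of $A$-bands have rate $\lesssim\Delta$. ∎

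### A.3. From rates to densities

**Proposition 2.** *We have*
$$q^cp_C+q^{2c/3}\rho\lesssim\frac{\Delta}{T},\qquad q^ap_A+q^{2a/3}\rho\lesssim\frac{\Delta+q^cp_C}{T}.$$

One of $q^{2a/3}$ and $q^{2c/3}$ equals $w^{-2}$, so Proposition 2 implies (A.2).

**Proof.** Fix $Y\in\{A,C\}$, and put $\nu=q^{e_Y}$, $v=\lceil\nu^{-1/3}\rceil\ge w$ and $Z=\lceil\nu^{-1/2}\rceil$.

*Step 1: a Lyapunov function.* A *germ* is a site playing $Y^+$ between two $Y$'s. A *block* is a maximal interval of sites that play $Y$ or are germs. Its end sites play $Y$, and each end carries a wall. An end is *active* if its wall points outward, or if $Y=C$ and its wall belongs to a transient band. Otherwise it is *passive*.

Let
$$\varphi(n)=n/Z-1+e^{-n/Z},\qquad \lambda(n)=\log\big(1+\min\{n,Z\}/v\big).$$
A block of length $n$ with $j$ active ends receives the weight $\psi_j(n)$, where
$$\psi_0(n)=\varphi(n)+\frac{\min\{n,v\}}{v^2},\qquad \psi_1(n)=\varphi(n)+\lambda(n),\qquad \psi_2(n)=\varphi(n)+2\lambda(Z)+K.$$
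The constant $K$ is chosen in Step 4. The weights are nondecreasing in $n$ and $j$, and
$$\varphi(n+n')-\varphi(n)-\varphi(n')=(1-e^{-n/Z})(1-e^{-n'/Z})\in[0,1]. \tag{A.5}$$
Let $\Psi$ be the total weight of the blocks. Its mean rate of change is zero.

*Step 2: updates that may increase $\Psi$.* Call the following updates *costly*:

- accidents;
- collapses of nontransient bands of a strategy other than $Y$;
- annihilations of a $Y^-$-singleton between two $Y$'s;
- seeds that produce $Y$;
- mistakes in or next to a domain of length at most two.

An update changes the union of the blocks at no more than three consecutive sites. By (A.5), it increases $\Psi$ by $O(1/T)$.

The last kind of costly update has rate $\lesssim\delta J\lesssim\Delta$. For $Y=C$, Proposition 1 then shows that all costly updates have rate $\lesssim\Delta$. For $Y=A$ they have rate $\lesssim\Delta+q^cp_C$. Here we use that $C$-domains disappear as often as they arise, and that their number increases only by $A$-seeds and accidents.

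Every other update affects the blocks only in the following ways.

1. A block is shortened, deleted or cut in two. No passive end becomes active, and the two ends made by a cut are passive.
2. An end advances by one site and keeps its type. This has rate at most one for an active end and at most $\delta$ for a passive end.
3. An active end becomes passive.
4. For $Y=A$, a flicker makes a block of length one with one active end.

To check the list, note that a site abandoning $Y$ without an accident either becomes a germ or gives case 1. A site switching between $Y^+$ and $Y^-$ can join two blocks or activate a passive end only by a costly update. A site adopting $Y$ by a noncostly update is a germ, or it makes a step, a flicker, or the collapse of a transient band. In the last case an active end advances. If a step or flicker turns a neighbor into a germ, it is a mistake in or next to a domain of length at most two, and hence is costly.

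Cases 1 and 3 do not increase $\Psi$, except that a cut may add $2/v$ through the second term of $\psi_0$. Such a cut requires an adjacent germ, so cuts have rate $\lesssim J$. Case 4 adds $O(1/v)$ at rate $\lesssim J$. These contributions total $\lesssim J/w\lesssim\Delta$.

*Step 3: motion of the ends.* The site at a passive end is lost at rate at least $1-2\delta$. Combine this with case 2. For a block of length $n$, the resulting drift of $\Psi$ is at most
$$\begin{cases}
-c_1\big(\nu\min\{n,Z\}+v^{-2}\mathbf 1_{n\le v}\big), & j=0,\\[2pt]
-c_1v^{-2}\mathbf 1_{n\le v}+O(\nu+\delta/v), & j=1,\\[2pt]
4\nu\min\{n,Z\}, & j=2,
\end{cases} \tag{A.6}$$
with a constant $c_1>0$. For $j=0$ and $j=2$, we use that the increments of $\varphi$ are of order $\nu\min\{n,Z\}$. For $j=1$, the drift is at most $\psi_1(n+1)-2\psi_1(n)+\psi_1(n-1)+O(\delta/v)$, and $\lambda$ is concave. The error terms total $\lesssim(\nu+\delta/v)\rho\lesssim\Delta$.

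*Step 4: the gain from seeds.* Call a site *calm* if, within distance $2KZ$, there is no domain of length at most two and no wall of a transient band. By Lemma 1 and (A.3), $\nu$ times the density of noncalm sites is
$$\lesssim w^{-3/2}\,(J+\delta\ell^{1/2}\rho)\lesssim\Delta. \tag{A.7}$$

Let $x$ be a calm site of a block, at distance at least five from its ends. Let $I$ be the part of the block within distance $KZ$ of $x$. Require that, during the next unit of time:

- $x$ makes a seed, and then $x+1$ adopts $Y^+$;
- there is no other update within distance two of $x$ or of an endpoint of $I$;
- there is no other mistake in $I$.

Since $KZ\nu\to0$, this event has probability at least $c_2\nu$, where $c_2>0$ does not depend on $K$. It cuts the block at $x$. The cut lowers $\Psi$ by at least

- $K$, if $j=2$ and $n\le KZ$;
- $\log(4/3)-1/v$, if $j=1$, $v\le n\le KZ$, and $x$ is within $\min\{n,Z\}/2$ of the active end;
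- $(1-e^{-1})^2-2/v\ge1/3$, if $n>KZ$ and $x$ is farther than $Z+2$ from both ends.

Different sites $x$ give different cuts. By (A.7), we may count these gains at noncalm sites as well, with an error $O(\Delta)$.

Choose $K\ge10$ with $c_2K\ge50$. The gains then outweigh the last line of (A.6), except for blocks of bounded length, which contribute $O(\nu)$ each. Since $\nu v$ is of order $v^{-2}$, each block contributes in total at most
$$-c_3\big(\nu n+(2-j)v^{-2}\big)+O(\nu+\delta/v),$$
with a constant $c_3>0$.

Let $\rho'$ be the density of passive ends. The balance of $\Psi$ now gives
$$\nu p_Y+\rho'/v^2\lesssim\Delta+T^{-1}\cdot(\text{rate of costly updates}).$$
A wall between $Y$ and $Y^+$ is a passive end, borders a germ, or belongs to a transient band. By Lemma 1,
$$\rho\lesssim\rho'+J+\delta\ell^{1/2}\rho,\qquad\text{and hence}\qquad\rho\lesssim\rho'+R+\ell^{-2}.$$
We may therefore replace $\rho'$ by $\rho$. The rates found in Step 2 complete the proof. ∎

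## Appendix B. Proof of Theorem 3

Write $P=W^-$ and $Q=W^+$. Thus $W$ invades $P$, $Q$ invades $W$, and $P$ invades $Q$. In this appendix we group the mistakes differently.

- A *seed* is the choice of $Q$ between two $W$'s.
- A *rare mistake* is any other mistake between equal neighbors, or the choice of $P$ between $W$ and $Q$.
- An *end mistake* is a mistake by a player with exactly one $P$ neighbor.

The only remaining mistake is the slip to $W$ between $W$ and $Q$. We have $e_P,e_Q>4m/3$ and $\kappa>2m/3$. By (2.1) and (2.2), every rare mistake therefore costs more than $4m/3$.

Redefine the scales as
$$w=q^{-m/3},\qquad u=w^{7/4},\qquad t_1=q^{-3\eta}w^2,\qquad \ell=\lceil q^{-4\eta}w^2\rceil,\qquad \delta=q^\kappa .$$
Take $0<\eta<\epsilon/5$ so small that $\delta\ell\le q^\eta$ and every rare mistake has probability at most $q^\eta\ell^{-2}$.

The *reduced dynamics* replaces rare mistakes by best responses. We use it on rings of at most $100\ell$ sites. A *gap* is a maximal interval without $P$, with the convention that a ring without $P$ has no gaps. A gap is *clean* if it consists entirely of $Q$, and *dirty* otherwise.

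In the reduced dynamics no gap is created or split. A gap can close, or it can *merge*, which means that an adjacent $P$-domain disappears.

**Lemma 3.** *In the reduced dynamics, from any configuration, a given gap closes, merges or becomes clean within time $4w^2$ with probability $\gtrsim1$.*

**Proof.** We begin with two facts about the growth of $Q$.

**(a)** Let $1\ll r\le w$. A $Q$ player at distance at least $3r$ from every $P$ belongs, with probability $\gtrsim1$, to a $Q$-domain of length at least $r$ after time $r$.

Indeed, with probability $\gtrsim1$ its domain reaches length two. Both sides then advance at rate at least $1-\delta$ and retreat at rate at most $\delta$, while $P$ approaches at speed at most one.

**(b)** If there is no $P$ within distance $2u$ of $x$, then $x$ plays $Q$ after time $u$, except with negligible probability.

Influence spreads at unit speed, so we may assume that there is no $P$ at all. Divide $[0,u/2]$ into periods of length $2w$. In each period, with conditional probability $\gtrsim u/w^2$, a $Q$ is present within $u/8$ of $x$ and grows to length $w$. Since $u^2/w^3=w^{1/2}$, this happens at least once except with negligible probability. The resulting domain covers $x$ at time $u$, again up to negligible probability.

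Now follow the gap $G$, and stop as soon as it closes, merges or becomes clean. Stopping counts as success in every step below. End mistakes at $G$ have total probability $O(\delta w^2)=o(1)$, so we switch them off.

A $Q$-domain in $G$ is then never split. A side facing $P$ keeps facing $P$ and retreats at rate at most one. At a side facing $W$, the adjacent site turns into $Q$ at rate at least $1-\delta$, unless it is the last site of $G$, in which case it turns into $P$. Call a walk with jump rates $1+O(\delta)$ in both directions *balanced*. While a $Q$-domain exists, we have two comparisons.

**(c)** Its length is at least a balanced walk minus one.

**(d)** Its distance from either end of $G$ is at most a balanced walk until that distance reaches zero. It then stays zero.

*Step 1: producing a long $Q$-domain.* We claim that, with probability $\gtrsim1$, a $Q$-domain of length at least $w$ appears by time $3w^2$. If $|G|>5u$, this follows from (b). Suppose that $|G|\le5u$.

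Seeds within $3w$ of the ends have total rate $O(w^{-2})$. Suppressing them for time $3w^2$ therefore costs only a constant factor in probability. Any other seed proves the claim with probability $\gtrsim1$, by (a). It remains to examine the evolution without seeds.

Count the $W$ sites between the first and last $Q$ of $G$, and add twice the number of $Q$-domains. This quantity starts at $O(u)$. It has drift at most $-1/2$ while there are at least two $Q$-domains. So at most one $Q$-domain remains at time $w^2$, with probability $1-o(1)$.

By (c), with probability $\gtrsim1$ that domain reaches length $w$ or disappears within a further time $w^2$. If no $Q$ remains, $G$ expands on both sides. With probability $\gtrsim1$ it then receives a seed in the next $w^2/2$ units of time, and (a) applies. This proves the claim.

Wait a further time $u$. If $G$ was longer than $5u$, use (b). Otherwise use (c). In either case, with probability $1-o(1)$ we obtain a $Q$-domain $D$ of length at least $w/2$, within distance $8u$ of both ends of $G$.

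*Step 2: reaching the ends.* Fix a small constant $\theta>0$. The implicit constants in this step do not depend on $\theta$. By (c), $D$ disappears within time $6\theta^2w^2$ with probability at most $2e^{-c_4/\theta^2}+o(1)$, for some $c_4>0$.

Let $d$ be the distance from $D$ to the right end of $G$. By (d), it stays below $9u$ with probability $1-o(1)$. We show that, with probability $\gtrsim\theta^3$, within time $3\theta^2w^2$ either $d$ reaches zero or $D$ disappears.

While $d>10\theta w$, consider the sites of $G$ at distance between $3\theta w$ and $4\theta w$ from the right end. If they contain no $Q$, seeds occur there at total rate $\gtrsim\theta w^{-2}$. So with probability $\gtrsim\theta^3$, by time $\theta^2w^2$ either $d\le10\theta w$ or a $Q$ is present at these sites.

In the second case, (a) shows that this $Q$ grows to length $\theta w$ with probability $\gtrsim1$. Since $\sqrt u=o(w)$, (c) and (d) show that its domain then survives for time $20u$ and stays within $10\theta w$ of the end, with probability $1-o(1)$. During that time it joins $D$, with probability $1-o(1)$, because their facing sides approach each other at speed close to two or faster.

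Thus $d\le10\theta w$ by time $2\theta^2w^2$. By (d), with probability $\gtrsim1$ it reaches zero within another $\theta^2w^2$.

Repeat the argument at the left end. When both distances are zero, $G$ is clean. The probability of success in this step is at least $c_5\theta^6-2e^{-c_4/\theta^2}-o(1)$, for some $c_5>0$. This is bounded away from zero for a sufficiently small fixed $\theta$. ∎

**Lemma 4.** *Run the reduced dynamics on a ring of $N'\le100\ell$ sites. Let $n(t)$ be the number of gaps, and let $H_s$ be the time integral, from $s$ onward, of the number of dirty gaps. Conditionally on the configuration at time $s$,*
$$\mathbb E H_s\lesssim w^2\,(n(s)+\delta N'). \tag{B.1}$$
*Moreover, there is $s_0=O(t_1)$ such that $\mathbb E\,n(s_0)\lesssim N'/t_1$ for every initial configuration.*

**Proof.** Work first with a finite time horizon. By Lemma 3 and the Markov property, a period during which a gap is dirty and does not merge has mean length $\lesssim w^2$. Such periods begin at time $s$, at one of at most $n(s)$ mergers, or at an end mistake. Hence
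$$\mathbb E H_s\lesssim w^2\Big(n(s)+\delta\,\mathbb E\!\int_s n(t)\,dt\Big).$$

The total length of the gaps decreases at mean rate at least $1/2$ per clean gap. It increases at rate at most two per dirty gap, and by at most one at each merger. Therefore
$$\mathbb E\!\int_s n(t)\,dt\lesssim N'+\mathbb EH_s.$$
Since $\delta w^2\to0$, the two inequalities give (B.1), and also $\mathbb E\int_s n(t)\,dt\lesssim N'+w^2n(s)$. Both bounds are uniform in the horizon.

The function $n(t)$ is nonincreasing, so
$$\mathbb E\,n(s+t_1)\lesssim N'/t_1+q^{3\eta}\,\mathbb E\,n(s).$$
A bounded number of iterations proves the last claim. ∎

**Lemma 5.** *Consider the full dynamics on a ring of more than $100\ell$ sites. Let $F$ be the event that all sites of $[-3\ell,3\ell]$ play $P$ at time $6\ell$.*

1. *If $[-\ell,\ell]$ initially plays $P$, then $F$ contains an event of probability $1-O(q^\eta)$ which, given the initial configuration, depends only on the clocks and random choices in $[-50\ell,50\ell]$.*
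2. *From every initial configuration, $\Pr(F)\gtrsim q^b$.*

**Proof.** Close $[-50\ell,50\ell)$ into a ring and use the same clocks and random choices there. Except with negligible probability, no chain of updates carries a discrepancy to $[-3\ell,3\ell]$ by time $6\ell$. So we may work on this ring. A rare mistake occurs on it before time $6\ell$ with probability $O(q^\eta)$.

Suppose that at some time $s\le\ell$ there are at most $q^{-2\eta}$ gaps, and a $P$-domain contains a subinterval of $[-\ell,\ell]$ of length $\gtrsim t_1$. By (B.1), $\mathbb EH_s\lesssim q^\eta t_1$ in the reduced dynamics.

An end of this domain retreats at rate at most one when the adjacent gap is dirty. When that gap is clean, the end advances at rate at least $1-2\delta$ and retreats at rate at most $2\delta$. By Markov's inequality, with probability $1-O(q^\eta)$ the total retreat is less than half the length of the subinterval and $H_s\le t_1$. So $F$ follows with probability $1-O(q^\eta)$.

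In case 1, Lemma 4 shows that this situation holds at time $s_0=o(\ell)$ with probability $1-O(q^\eta)$.

In case 2, Lemma 4 gives $n(s_0)\lesssim q^{-\eta}$ with probability at least $1/2$. Then $[-\ell,\ell]$ contains an interval of length $\gtrsim t_1$ which either plays $P$ throughout or contains no $P$. The first alternative is the situation above.

In the second alternative, fact (b) shows that the middle third of the interval plays $Q$ after time $u$. With probability $\gtrsim q^{e_Q}\ge q^b$, a single $P$ appears at its center during the next unit of time. With probability $\gtrsim1$ this $P$ grows to length $\gtrsim t_1$ in time $O(t_1)$. At most one gap has been added, so we are again in the situation above. ∎

**Proof of Theorem 3.** We use a finite version of the standard block argument [16]. Fix a large integer $k$, and let $N\ge(4k+200)\ell$. For small $T$, this holds whenever $N\ge e^{(2m/3+\epsilon)/T}$.

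Consider the cells $[(2i-1)\ell,(2i+1)\ell]$, $1\le i\le 2k$, and time steps of length $6\ell$. A cell is *occupied* if all its sites play $P$. An occupied cell *fails* in a step if the corresponding event of Lemma 5(1) does not occur. If it does not fail, then it and its neighbors are occupied after the step.

Given the past, failures of cells at least $51$ indices apart are independent. So the probability of at least $k$ failures in $2k^2$ steps is $\lesssim q^{\eta k/51}$.

Let $\mathcal G$ be the set of configurations with at least $k$ occupied cells. Start in $\mathcal G$, and suppose that there are fewer than $k$ failures in $2k^2$ steps. Some initially occupied cell never fails. Also, one of the $k$ consecutive groups of $2k$ steps contains no failure, and at its end all cells are occupied. Hence the final configuration is in $\mathcal G$.

From any configuration, Lemma 5 shows that the process is in $\mathcal G$ after $2k^2$ steps with probability $\gtrsim q^b$. By stationarity,
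$$q^b\,\mu_N^T(\mathcal G^c)\lesssim q^{\eta k/51}.$$
For large $k$ this gives $\mu^T_N(\mathcal G^c)\lesssim q^\eta$.

Starting in $\mathcal G$, with probability $1-O(q^\eta)$ there is no failure at all, and every cell ends up occupied. Stationarity and translation invariance give $\mu^T_N(X_0\ne P)\lesssim q^\eta$. Replacing $\eta$ by $\eta/2$ removes the constant. ∎

## Appendix C. Proof of Theorem 4

We use the notation of Appendix B, with $W=A$, $P=C$ and $Q=B$. Let $N_0\le N\le q^\epsilon w^2$.

*Step 1: the process is almost always at $X^B$ or $X^C$.* By Lemma 4, the reduced dynamics has no gap at time $s_0$ with probability $1-o(1)$. The configuration is then $X^C$ or contains no $C$. In the second case, with probability $\gtrsim1$ a $B$ is present within time $w^3/N$ and covers the ring in a further time $O(N)$.

Put $t_*=t_1+w^3/N$, so that $Nt_*\lesssim\ell^2$. A rare mistake occurs during time $O(t_*)$ with probability $O(q^\eta)$. Hence the full dynamics reaches $\{X^B,X^C\}$ from any configuration in mean time $\lesssim t_*$. It leaves this set only by rare mistakes, at rate $\lesssim Nq^\eta\ell^{-2}$. Therefore
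$$\mu_N^T(X^B)+\mu_N^T(X^C)=1-O(q^\eta).$$

*Step 2: excursions from $X^C$ that end at $X^B$ start at rate $\gtrsim Nq^c$.* An $A$ appears at rate $\gtrsim Nq^c$. With probability $\gtrsim1$, the ends of the resulting gap meet around the ring within time $N$, unless an end mistake or a rare mistake occurs, or a $B$ reaches one of them.

These mistakes have probability $o(1)$. A seed within distance $q^{-\eta}\sqrt N$ of an end occurs during this time with probability
$$\lesssim w^{-3}q^{-\eta}N^{3/2}\le q^{3\epsilon/2-\eta}=o(1).$$
The descendants of any other seed spread no faster than a Poisson process of rate one. They gain $q^{-\eta}\sqrt N$ on an end only with negligible probability. So $C$ disappears with probability $\gtrsim1$. As in Step 1, the process then reaches $X^B$ before $X^C$ with probability $\gtrsim1$.

*Step 3: excursions from $X^B$ that end at $X^C$ start at rate $o(Nq^c)$.* Excursions beginning with a $C$ have rate at most $Nq^b$. By (2.1), those beginning with an $A$ have rate at most $Nq^{a+2\kappa}\le q^\kappa$.

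Follow an excursion of the second kind until it returns to $X^B$, reaches $X^A$ or produces a $C$. The rate at which the number of $A$'s increases is $O(q^\kappa)$ times the rate at which it decreases, and the latter is at least $1/2$. So the time integral of this number has mean $O(1)$. Also, $X^A$ is reached with probability $\lesssim q^{\kappa(N_0-1)}$.

By (2.1) and (2.2), a $C$ is produced during this part of the excursion with probability $\lesssim q^{(b+c-a)/2}+q^c+Nq^b$. The rate in question is therefore
$$\lesssim Nq^b+Nq^{a+2\kappa}\Big(q^{\kappa(N_0-1)}+q^{(b+c-a)/2}+q^c+Nq^b\Big)=o(Nq^c).$$

In the stationary process, passages from $X^B$ to $X^C$ and from $X^C$ to $X^B$ are equally frequent. Steps 2 and 3 give $\mu^T_N(X^C)=o(1)$, uniformly in $N$. Step 1 completes the proof. ∎
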